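# Networked Stochastic Bandits with Side Observation: Finite-Horizon Minimax Regret up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with $K$ arms in which pulling an arm also reveals the rewards of its neighbors in a relation graph. Tang and Zhou gave a distribution-free regret bound of order $\sqrt{nK}$ for $n$ time slots. Later work determined the optimal regret up to powers of $\ln K$. We define a rate $\Phi_n$ through a packing problem that depends on the horizon, and we give an anytime polynomial-time policy with regret $O(\Phi_n)$ for every graph and every $n$. We prove a lower bound that matches up to a universal constant, on every graph, whenever the minimax regret is at most $n/\ln K$. This includes horizons at which it pays to pull arms known to be bad and the regret does not grow like $\sqrt n$. On planar graphs and regular graphs, among others, the bounds match at all horizons. In the remaining cases they differ by $O(\sqrt{\ln\ln K})$, and we show that the threshold $n/\ln K$ is sharp for this rate.

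## I. Introduction

In a multi-armed bandit problem, a decision maker repeatedly pulls one of $K$ arms with unknown reward distributions and tries to earn almost as much as the best arm. In many applications the arms form a network, and one pull gives information about several of them. For example, an offer sent to one member of a social network also draws reactions from her friends. This *side observation* is described by a relation graph $G$.

The main theorem of Tang and Zhou [1] bounds the regret in this setting by
$$15.94\sqrt{nK}+0.74\,\mathcal C\sqrt{n/K},$$
where $\mathcal C$ is the size of a clique cover. Stronger distribution-free bounds are now known. One is $O(\sqrt{n\alpha\ln(eK/\alpha)})$, where $\alpha$ is the independence number [5]. Another is $O(\sqrt{n\sum_k\ln(1+m_k)})$, for a cover by cliques of sizes $m_k$ [6].

Both can be far from optimal on a large network. Unless $n$ is very large, it may be worthwhile to pull a bad arm only because it has many neighbors. Kocák and Carpentier [7] captured this effect at every horizon, but only up to powers of $\ln K$.

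There are two difficulties in removing those factors. A policy must decide which arms are cheap to pull, and it cannot afford a union bound over the arms. A lower bound must allow for policies that use early observations to choose, among very many arms, one whose neighbors look unusually promising. We address both with the rate $\Phi_n$ defined in (1) below. Our contributions are as follows.

- For every graph, we give a policy whose regret is $O(\Phi_n)$ at all horizons simultaneously (Theorem 1). Up to a constant, this implies the stochastic form of the three bounds above.
- We prove a matching lower bound on every graph whenever the minimax regret is at most $n/\ln K$. For graphs of bounded degeneracy or bounded degree ratio, it matches at every horizon (Theorem 2 and Corollary 1).
- We show that the threshold $n/\ln K$ cannot be raised by any unbounded factor. Above it, $\Phi_n$ overestimates the minimax regret by at most $O(\sqrt{\ln\ln K})$, and on some graphs by $\Omega((\ln\ln K)^{1/3})$ (Theorem 3).

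Section II gives the model and the rate. Sections III, IV and V prove the three theorems. Section VI reviews related work, and Section VII concludes. One combinatorial lemma is proved in the Appendix. Table I lists the main notation.

## II. Models and Problem Formulation

The relation graph $G=(V,E)$ is undirected, has $K\ge2$ vertices, and is known. Let $N_i$ consist of arm $i$ and its neighbors. At time slot $t$ the decision maker pulls an arm $I_t$, receives $X_{I_t,t}$, and observes $X_{j,t}$ for all $j\in N_{I_t}$.

The reward vectors $(X_{i,t})_{i\in V}\in[0,1]^K$ are i.i.d. over time, with means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. The regret is $\mathfrak R_n=\mathbf E\sum_{t\le n}\Delta_{I_t}$. The minimax regret $\mathfrak R_n^*$ is the infimum, over randomized policies that know $G$ and $n$, of the supremum of $\mathfrak R_n$ over reward distributions.

Our upper bounds allow any dependence among the arms, and our lower bounds use independent Bernoulli arms. The results therefore hold with or without the independence assumed in [1]. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

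**Table I. Summary of notation**

| Variable | Meaning |
|---|---|
| $N_i$ | arm $i$ together with its neighbors |
| $\alpha,\ \gamma$ | independence number and domination number |
| $y(A)$ | $\sum_{i\in A}y_i$ |
| $h(y)$ | $\sum_i y_i\ln(e/y_i)$, where zero coordinates contribute $0$ |
| $H(\varepsilon)$ | largest $h(y)$ over $\varepsilon$-packings |
| $\Phi_n,\ \varepsilon_n$ | the regret rate, and $\Phi_n/n$ |
| $\kappa,\ \rho$ | overlap and degree ratio (Section IV) |

For $0<\varepsilon\le1$, call a vector $y\in\mathbb R_+^V$ an *$\varepsilon$-packing* if
$$y(N_j)\le1\ \text{ whenever } y_j>0,\qquad y(N_j)\le1/\varepsilon\ \text{ for all } j\in V.$$
The support of $y$ represents the arms within $\varepsilon$ of the best. Any other arm may cost $1/\varepsilon$ times as much to pull. Define
$$H(\varepsilon)=\max_{\varepsilon\text{-packings }y}h(y),\qquad \Phi_n=\max_{0<\varepsilon\le1}\min\Big\{n\varepsilon,\frac{H(\varepsilon)}{\varepsilon}\Big\},\qquad \varepsilon_n=\frac{\Phi_n}{n}.\tag{1}$$
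The function $H$ is nonincreasing. Scaling a packing shows that $\varepsilon H(\varepsilon)$ is nondecreasing. Hence $H$ is continuous and the maximum over $\varepsilon$ is attained.

**Lemma 1.** We have $\Phi_n\ge\sqrt n$, $\ 2\Phi_n\le\Phi_{4n}\le4\Phi_n$, and $n\varepsilon_n^2\le H(\varepsilon_n)$. For any partition of $V$ into cliques of sizes $m_k$,
$$H(\varepsilon)\le\min\Big\{\alpha\ln\frac{eK}{\alpha},\ \sum_k\ln(em_k),\ \frac{\gamma}{\varepsilon}\ln(eK)\Big\}.$$

*Proof.* A unit vector shows that $H\ge1$, so $\varepsilon=n^{-1/2}$ gives the first claim. Halving $\varepsilon$ gives $\Phi_{4n}\ge2\Phi_n$, and $\Phi_{4n}\le4\Phi_n$ is immediate. A maximizer $\varepsilon$ in (1) satisfies $\varepsilon\ge\varepsilon_n$, so $H(\varepsilon_n)\ge H(\varepsilon)\ge\varepsilon\Phi_n\ge n\varepsilon_n^2$.

By concavity, a vector on $m$ coordinates with total weight at most $a\le m$ has $h\le a\ln(em/a)$. A maximal independent subset of the support dominates the support, so a packing has $y(V)\le\alpha$. It also has weight at most $1$ on each clique, and $y(V)\le\min\{K,\gamma/\varepsilon\}$. ∎

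Since $\Phi_n\le\sqrt{nH(\varepsilon_n)}$, the rate is at most a constant times the bounds of [1], [5] and [6]. It can be much smaller.

- *Complete multipartite graphs.* Let the parts have equal size of order $\ln K$. A packing either lies in one part or has total weight at most $2$. Thus $\Phi_n=O(\sqrt{n\ln K})$, while the bounds of [5] and [6] have order $\sqrt n\ln K$.
- *Disjoint stars.* A star with $m\ge2$ vertices carries weight at most $\min\{m,1/\varepsilon\}$, and weight $\min\{1,1/(\varepsilon m)\}$ on each leaf is feasible. For stars of sizes $m_k$ this gives $H(\varepsilon)=\Theta(\varepsilon^{-1}\sum_k\ln(1+\varepsilon m_k))$. For a single star and $n\le K^3$,
$$\Phi_n=\Theta\big(\min\{n,\ n^{2/3}\ln^{1/3}(eK^3/n)\}\big).$$
For larger $n$ the rate is $\Theta(\sqrt{nK})$. By Corollary 1, these are the minimax rates at every horizon.

## III. Single-play with Side Observation: The Policy

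The policy eliminates arms in phases. Its confidence intervals are too short for a union bound, so some bad arms survive. The key idea is to cap the low-price exploration assigned to each surviving arm. A few wrong survivors then do little harm.

Fix $\varepsilon$ and a set $S$ of surviving arms. For $x\in\mathbb R_+^S$, extended by zero, and $x'\in\mathbb R_+^V$, put $o_i=x(N_i)+x'(N_i)$. We call $(x,x')$ a *cover of $S$ of size $Q$* if
$$x_i\le2\ \text{ and }\ o_i\ge1\ \ (i\in S),\qquad x(S)+\frac{x'(V)}{\varepsilon}\le Q,\qquad\sum_{i\in S}e^{-o_i}\le Q.$$

**Lemma 2.** For every $S$, a cover of size at most $3H(\varepsilon)$ can be computed in polynomial time.

*Proof.* Consider the convex program
$$\min\Big\{x(S)+x'(V)/\varepsilon+\sum_{i\in S}e^{-o_i}\ :\ x\in[0,1]^S,\ x'\in\mathbb R_+^V\Big\}.\tag{2}$$
For $o\ge0$ we have $e^{-o}=\max_{0\le y\le1}\{y\ln(e/y)-yo\}$. Substitute this and exchange the minimum with the maximum over the compact cube. The value of (2) becomes
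$$\max\Big\{h(y)-\sum_{j\in S}(y(N_j)-1)_+\ :\ y\in[0,1]^S,\ y(N_j)\le1/\varepsilon\ \text{ for all }j\in V\Big\}.$$

Given a feasible $y$, obtain $y'$ by zeroing every coordinate $j\in S$ with $y(N_j)>2$. Each such coordinate contributes at most $1$ to $h(y)$ and at least $1$ to the penalty. Moreover, $y'/2$ is an $\varepsilon$-packing. The objective is therefore at most $h(y')\le2h(y'/2)\le2H(\varepsilon)$.

Solve (2) to additive error $1$, obtaining a point of value $Q\le3H(\varepsilon)$. Then add $e^{-o_i}$ to each $x_i$, $i\in S$. Since $o+e^{-o}\ge1$, the result is a cover of size $Q$. ∎

We use the policy MOSS as a subroutine. On at most $M$ arms with i.i.d. rewards in $[0,1]$, its regret over $T\ge M$ slots is at most $49\sqrt{MT}$ [2].

**Algorithm 1: one run, with horizon $n$ and integer $m\ge0$ such that $4^m\le n$**

Set $\varepsilon=2^{-m}$, $M=\lceil3n\varepsilon^2\rceil$ and $S_0=V$. For $k=0,\dots,m$, put $g_k=2^{1-k}\sqrt{m-k+1}$ and do the following.

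1. Compute a cover $(x,x')$ of $S_k$ by Lemma 2. If its size exceeds $M$, abort.
2. Pull each arm $j$ an independent Poisson number of times, with mean $4^k(x_j+x'_j)$. For $i\in S_k$, let $\overline X_i$ be the average of its observations in this step, or $0$ if there are none.
3. Shortlist the $M$ arms of $S_k$ with the largest $\overline X_i$, or all of $S_k$ if it is smaller. Run MOSS on the shortlist for $4^kM$ slots. Let $a_k$ be the arm pulled in a uniformly random one of these slots.
4. Pull $a_k$ another $4^k$ times, and let $\theta_k$ be the average reward.
5. Set $S_{k+1}=\{a_k\}\cup\{i\in S_k:\overline X_i\ge\theta_k-2g_k\}$.

After phase $m$, pull $a_m$ in all remaining slots.

For a known horizon $n$, start with the largest admissible $m$. After each abort, decrease $m$ by one and start afresh. If the run with $m=0$ aborts, play arbitrarily. Stop after $n$ slots in total. The *anytime policy* applies this procedure to consecutive blocks of lengths $1,4,16,\dots$ It never needs to compute $H$ or $\Phi_n$.

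**Theorem 1.** For every relation graph, every reward distribution and every $n\ge1$, the anytime policy satisfies
$$\mathfrak R_n=O(\Phi_n).$$
Its running time is polynomial in $K$ and $n$.

*Proof.* We first show that one run has regret $O(n\varepsilon)$. Cutting a run short cannot increase its regret, so we let its phases finish and allow $n$ final pulls of $a_m$. Random quantities belonging to phases that are not executed are set to zero.

**1. Estimation errors.** Condition on the history before phase $k$. In Step 2, the number $O_i$ of observations of $i\in S_k$ is Poisson with mean $4^ko_i$ and is independent of the rewards. For $0\le u\le1$ and either sign, Hoeffding's inequality gives
$$\mathbf P\big(\pm(\overline X_i-\mu_i)>u\big)\le\mathbf Ee^{-2O_iu^2}=\exp\big(-4^ko_i(1-e^{-2u^2})\big)\le e^{-4^ko_iu^2/2}.$$
For $u>1$ the probability is zero. Integrating and using $o_i\ge1$, we get
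$$\mathbf E\big(\pm(\overline X_i-\mu_i)-g_k\big)_+\le\sqrt{\pi/2}\;2^{-k}e^{-2o_i(m-k+1)}.\tag{3}$$
The same bound, with $o_i$ replaced by $1$, holds for $\theta_k-\mu_{a_k}$.

Let $i_k$ be a best arm of $S_k$, and define
$$\xi_{k,i}=(\overline X_i-\mu_i-g_k)_+,\qquad\Xi_k=\sum_{i\in S_k}\xi_{k,i},$$
$$f_k=(\mu_{i_k}-\overline X_{i_k}-g_k)_+,\qquad w_k=(|\theta_k-\mu_{a_k}|-g_k)_+.$$
By (3) and the definition of a cover,
$$\mathbf E\,\Xi_k\le Mg_k,\qquad\sum_k\mathbf E(f_k+w_k)\le4\varepsilon\sum_{l\ge0}2^le^{-2(l+1)}\le\varepsilon.\tag{4}$$

**2. Gaps of the surviving arms.** If Step 5 drops $i_k$, then
$$\mu_{i_k}\le\overline X_{i_k}+g_k+f_k\le\theta_k-g_k+f_k\le\mu_{a_k}+w_k+f_k.$$
Since $a_k$ always survives, induction gives $\Delta_{i_k}\le\sum_{l<k}(f_l+w_l)$.

The shortlist contains an arm with gap at most $\Delta_{i_k}+f_k+2g_k+\Xi_k/M$. Indeed, either it contains $i_k$, or it contains $M$ arms with $\overline X_i\ge\overline X_{i_k}$, one of which has $\xi_{k,i}\le\Xi_k/M$. The guarantee for MOSS, together with (4) and $\varepsilon\le2^{-k}\le g_k/2$, yields
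$$\mathbf E\Delta_{a_k}\le\varepsilon+3g_k+49\cdot2^{-k}\le28g_k.\tag{5}$$
Finally, Step 5 ensures that
$$\Delta_i\le\Delta_{a_k}+4g_k+w_k+\xi_{k,i}\qquad\text{for all }i\in S_{k+1}.\tag{6}$$

**3. Regret of one run.** Step 2 of phase $0$ costs at most $M$. By (6) and the cap $x_i\le2$, Step 2 of phase $k+1$ has conditional expected cost at most
$$4^{k+1}\Big(\sum_ix_i\Delta_i+x'(V)\Big)\le4^{k+1}\big(M(\Delta_{a_k}+4g_k+w_k)+2\Xi_k+\varepsilon M\big).$$
Its expectation is $O(4^kMg_k)$. By (5), the same bound holds for Steps 3 and 4 of phase $k$, and the final pulls cost at most $28ng_m=56n\varepsilon$. Since $\sum_{k\le m}4^kg_k=O(1/\varepsilon)$ and $M\le4n\varepsilon^2$, the total is $O(n\varepsilon)$.

**4. Summing over runs and blocks.** The first run has $\varepsilon<2/\sqrt n\le2\varepsilon_n$. An abort implies $H(\varepsilon)>n\varepsilon^2$, and hence $\varepsilon\le\varepsilon_n$. So every run has $\varepsilon\le2\varepsilon_n$, and the costs of the runs sum to $O(\Phi_n)$. If the run with $m=0$ aborts, then $\Phi_n=n$ and the bound is trivial.

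Every block started by slot $n$ has length $4^r\le4n$. By Lemma 1, the rates $\Phi_{4^r}$ of these blocks sum to at most $2\Phi_{4n}\le8\Phi_n$. The running time follows from Lemma 2. ∎

## IV. Single-play with Side Observation: The Lower Bound

Let $D=\max_i|N_i|$, $d=\min_i|N_i|$ and $\rho=D/d$. Define the *overlap* $\kappa$ as the least number for which there are sets $N'_j\subseteq N_j$, $j\in V$, with two properties:

- $|N_j\setminus N'_j|\le\kappa$ for every $j$;
- each arm belongs to at most $e^\kappa$ distinct sets $N'_j$.

Taking $N'_j=N_j$ gives $\kappa\le\ln D\le\ln K$, and it gives $\kappa=0$ for disjoint cliques. Also, $\kappa$ is at most the degeneracy of $G$. To see this, order the arms so that each has at most $k$ later neighbors, and let $N'_j$ consist of $j$ and its earlier neighbors. Each arm then lies in at most $k+1\le e^k$ sets.

**Theorem 2.** For every relation graph and every $n\ge1$,
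$$\mathfrak R_n^*=\Omega\left(\frac{\Phi_n}{\sqrt{\ln\big(e+\min\{\kappa\varepsilon_n,\rho\}\big)}}\right).$$

**Corollary 1.** We have $\mathfrak R_n^*=\Theta(\Phi_n)$ in each of the following cases:

1. $G$ is arbitrary and $\mathfrak R^*_n\le n/\ln K$;
2. $G$ is arbitrary and $n\ge\gamma\ln^4(eK)$;
3. $n$ is arbitrary and $G$ is planar, regular, or a disjoint union of cliques.

More generally, if the degeneracy or the degree ratio is at most $k$, then the two sides agree within $O(\sqrt{\ln(e+k)})$ at every horizon.

*Proof.* Put $u=\kappa\varepsilon_n$. In case 1, Theorem 2 gives $u/\sqrt{\ln(e+u)}=O(\kappa\mathfrak R_n^*/n)=O(1)$, so $u=O(1)$. In case 2, Lemma 1 gives $n\varepsilon_n^3\le\gamma\ln(eK)$, so $u\le1$. The other claims follow from $\varepsilon_n\le1$ and the fact that planar graphs have degeneracy at most $5$. ∎

The idea behind Theorem 2 is that an arm of weight $y_i$ needs about $\ln(e/y_i)/\varepsilon^2$ observations before it stands out. A policy might save observations by pulling an arm whose neighborhood happens to be rich in promising arms. We exclude this by a concentration bound. For arms outside the support of $y$, the price $1/\varepsilon$ leaves room for a union bound. For arms inside it, we first prune the packing so that neighbors have weights on comparable scales.

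For the rest of this section and the Appendix, fix $\varepsilon=\varepsilon_n$ and sets $N'_j$ attaining $\kappa$. Let $C_0$ be a sufficiently large universal constant, and put
$$t_0=C_0\ln(e+\kappa\varepsilon),\qquad t_{r+1}=e^{t_r/8},\qquad b_r=2e^{-t_r/4}=2/t_{r+1}^2,\qquad b=b_0.$$
Then $1/b\ge5+\kappa\varepsilon$, and so
$$b\le1,\qquad\kappa b\le1/\varepsilon,\qquad e^{-1/b}\le0.01,\qquad e^{\kappa}e^{-1/(\varepsilon b)}\le0.01.\tag{7}$$
For a packing $y$, write $L_i=\ln(e/y_i)$. An arm of the support is in *layer $r$* if $t_r\le L_i<t_{r+1}$.

**Lemma 3.** Let $y$ be an $\varepsilon$-packing with $L_i\ge t_0$ on its support. There is an $\varepsilon$-packing $z$, whose support $S$ lies in that of $y$, such that:

- (a) adjacent arms of $S$ are in the same layer;
- (b) $e^{-L_i}\le z_i\le e^{-L_i/2}$ for $i\in S$;
- (c) $\sum_{i\in S}z_iL_i\ge h(y)/50$.

*Proof.* See the Appendix. ∎

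*Proof of Theorem 2.*

**1. Hard instances.** Fix a policy, a nonempty set $S\subseteq V$, and $0<\delta\le1/2$. Under $\mathbf P_0$, the arms of $S$ are independent Bernoulli variables with mean $1/2$, and all other rewards are $0$. For $i\in S$, the instance $\mathbf P_i$ differs only in that $\mu_i=(1+\delta)/2$. The divergence between the two Bernoulli laws is at most $\delta^2$ in either direction.

Let $O_i(t)$ count the observations of $i$ up to slot $t$. Let $\mathcal E_i$ be the event that $i$ is pulled more than $n/2$ times. These events are disjoint, and the regret under $\mathbf P_i$ is at least
$$\frac{n\delta}{4}\big(1-\mathbf P_i(\mathcal E_i)\big).\tag{8}$$

As a first use of (8), take $|S|=2$ and $\delta=1/(4\sqrt n)$. One of the two arms has $\mathbf P_0(\mathcal E_i)\le1/2$, and Pinsker's inequality gives $\mathbf P_i(\mathcal E_i)\le3/4$. Hence $\mathfrak R_n^*=\Omega(\sqrt n)$.

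For general $S$, define prices $p_j=1$ for $j\in S$ and $p_j=1/\varepsilon$ otherwise. We may assume that the regret under $\mathbf P_0$ is at most $n\varepsilon=\Phi_n$, since otherwise we are done. Each pull outside $S$ costs $1/2$, so
$$\mathbf E_0\sum_{t\le n}p_{I_t}\le3n.\tag{9}$$

Let $y$ be an $\varepsilon$-packing with $h(y)=H(\varepsilon)\ge\max\{1,n\varepsilon^2\}$. We distinguish two cases.

**2. The case of large weights.** Suppose the arms with $L_i<t_0$ contribute at least half of $h(y)$. Then
$$n\varepsilon^2\le H(\varepsilon)\le2t_0\,y(V).\tag{10}$$
We claim that the worst-case regret is $\Omega(n\varepsilon/\sqrt{t_0})$. If $y(V)<4$, this follows from (10) and $\mathfrak R_n^*=\Omega(\sqrt n)$.

Otherwise let $S$ be the support of $y$, and put $\pi_i=y_i/y(V)\le1/4$ and $\delta=\varepsilon/(7\sqrt{t_0})$. Since $y(N_j)\le p_j$, (9) and (10) give
$$\sum_i\pi_i\,\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le\delta^2\sum_i\pi_i\mathbf E_0O_i(n)\le\frac{3n\delta^2}{y(V)}\le\frac18.$$
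By the inequalities of Pinsker and Jensen, $\sum_i\pi_i\mathbf P_i(\mathcal E_i)\le\frac14+\frac14$. The claim follows from (8).

We next bound $t_0$ in terms of $\rho$. The constant vector $1/D$ is an $\varepsilon$-packing, so $H(\varepsilon)\ge(K/D)\ln D$. Also $d\,y(V)\le\sum_jy(N_j)\le K/\varepsilon$. By (10),
$$\kappa\varepsilon\le\varepsilon\ln D\le2C_0\,\rho\ln(e+\kappa\varepsilon).$$
This forces $\kappa\varepsilon=O(\rho^2)$. Hence $t_0=O(\ln(e+\min\{\kappa\varepsilon,\rho\}))$, which proves the theorem in this case.

**3. The case of small weights.** Now suppose the arms with $L_i\ge t_0$ contribute at least half of $h(y)$. We prove a lower bound of $\Omega(\Phi_n)$.

Restrict $y$ to these arms and apply Lemma 3 to obtain $z$ and $S$. Put
$$J=\sum_{i\in S}z_iL_i\ge\frac{\max\{1,n\varepsilon^2\}}{100},\qquad\pi_i=\frac{z_iL_i}{J},\qquad\delta=\frac{\varepsilon}{200}.$$
Let $\mathcal F_t$ be generated by the random seed of the policy and the observations up to slot $t$, so that $I_t$ is $\mathcal F_{t-1}$-measurable. Let $Z_i(t)$ be the density of $\mathbf P_i$ with respect to $\mathbf P_0$ on $\mathcal F_t$. Each observation of $i$ multiplies it by $1+\delta$ or $1-\delta$. Define
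$$\sigma_i=\inf\{t:Z_i(t)>e^{L_i/4}\},\qquad W_i(t)=z_iZ_i(t\wedge\sigma_i).$$
By Lemma 3(b), $W_i(t)\le2e^{-L_i/4}\le b_r$ when $i$ is in layer $r$.

Put $A_j=N_j\cap S$ for $j\in S$, and $A_j=N'_j\cap S$ for $j\notin S$. Call $j$ *overloaded* at time $t$ if $\sum_{l\in A_j}W_l(t)>4p_j$. Let $\omega_i$ be the first time at which some $j$ with $i\in A_j$ is overloaded, and let $\tau_i=\min\{\sigma_i,\omega_i,n\}$. Then
$$\mathcal E_i\subseteq\{\omega_i\le n\}\ \cup\ \{\ln Z_i(\tau_i)>L_i/4\}\ \cup\ \big(\mathcal E_i\cap\{\sigma_i>n\}\big).\tag{11}$$
We bound these three events in turn.

**4. Overloads are rare.** Let $i\in A_j$, and let $\beta\le1$ be an upper bound on all $W_l(t)$ with $l\in A_j$. Under $\mathbf P_i$, the processes $W_l$ with $l\ne i$ are martingales whose increments are conditionally independent given the past. Therefore
$$\Pi(t)=\prod_{l\in A_j\setminus\{i\}}\big(1+W_l(t)/\beta\big)$$
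is a nonnegative martingale. It starts at $\Pi(0)\le e^{z(A_j)/\beta}\le e^{p_j/\beta}$.

If $j$ is overloaded, the terms with $l\ne i$ sum to more than $3p_j$. Since $1+u\ge2^u$ on $[0,1]$, we then have $\Pi(t)\ge8^{p_j/\beta}$. By Ville's maximal inequality,
$$\mathbf P_i(j\text{ is ever overloaded})\le(e/8)^{p_j/\beta}\le e^{-p_j/\beta}.$$

For $j\notin S$, take $\beta=b$. At most $e^\kappa$ distinct sets $A_j$ of this kind contain $i$, so by (7) they contribute at most $0.01$.

For $j\in S$, let $r$ be the layer of $i$. By Lemma 3(a), all of $A_j$ is in layer $r$, so we may take $\beta=b_r$. Each $j\in N_i\cap S$ has $z_j\ge e^{-t_{r+1}}$, and $z(N_i)\le1$, so there are at most $e^{t_{r+1}}$ such arms. They contribute at most $\exp(t_{r+1}-t_{r+1}^2/2)\le0.01$. Thus
$$\mathbf P_i(\omega_i\le n)\le0.02.\tag{12}$$

**5. The likelihood ratio stays small.** For all $j$ and $t$,
$$\sum_{i\in N_j\cap S}W_i(t)\,\mathbf 1\{\tau_i>t\}\le5p_j.$$
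Indeed, if some $i\in A_j$ has $\tau_i>t$, then $j$ is not overloaded at time $t$. So $A_j$ contributes at most $4p_j$. Other terms occur only for $j\notin S$, and they contribute at most $\kappa b\le p_j$.

Changing measure and using (9), we obtain
$$\sum_iz_i\,\mathbf E_iO_i(\tau_i)=\mathbf E_0\sum_{t\le n}\ \sum_{i\in N_{I_t}\cap S}W_i(t-1)\,\mathbf 1\{\tau_i>t-1\}\le15n.$$
Optional stopping gives $\mathbf E_i\ln Z_i(\tau_i)\le\delta^2\mathbf E_iO_i(\tau_i)$ and $\mathbf E_i[1/Z_i(\tau_i)]=1$. Since $(\ln Z)_+\le\ln Z+1/Z$, Markov's inequality yields
$$\sum_i\pi_i\mathbf P_i\big(\ln Z_i(\tau_i)>L_i/4\big)\le\sum_i\frac{4\pi_i}{L_i}\big(\delta^2\mathbf E_iO_i(\tau_i)+1\big)\le\frac{60n\delta^2}{J}+\frac4{t_0}\le0.2.\tag{13}$$

**6. The regret.** On $\{\sigma_i>n\}$ we have $Z_i(n)\le e^{L_i/4}$. By Lemma 3(b) and the disjointness of the events $\mathcal E_i$,
$$\sum_i\pi_i\mathbf P_i(\mathcal E_i,\ \sigma_i>n)\le\sum_i\pi_ie^{L_i/4}\mathbf P_0(\mathcal E_i)\le100\max_{i\in S}L_ie^{-L_i/4}\le0.01.\tag{14}$$
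By (11)–(14), some $i$ has $\mathbf P_i(\mathcal E_i)\le1/2$. By (8), the regret under $\mathbf P_i$ is at least $n\delta/8=\Phi_n/1600$. ∎

## V. Single-play with Side Observation: Nearly Linear Regret

When the regret is well above $n/\ln K$, a graph can have enough arms to offer a suitable neighborhood for every set of promising candidates. The saving excluded in Section IV then occurs.

**Theorem 3.** For all integers $v\ge u\ge3$, there are a graph with $\ln K=\Theta(uv\ln u)$ and a horizon $n$ such that
$$\mathfrak R_n^*=O(n/v)\qquad\text{and}\qquad\Phi_n\ge(n/v)\ln^{1/3}u.$$

In these examples $\mathfrak R_n^*=O(u\ln u)\cdot n/\ln K$, and $K$ can be arbitrarily large for each fixed $u$. So case 1 of Corollary 1 becomes false if $n/\ln K$ is multiplied by any function of $K$ that tends to infinity. Taking $v=u$ gives $\Phi_n/\mathfrak R_n^*=\Omega((\ln\ln K)^{1/3})$.

*Proof.* Take $m=uv$ groups of $q=u^2$ *leaves* each, with no edges between leaves. For each of the $q^m$ ways of choosing one leaf from every group, add a *hub* adjacent to the chosen leaves. Join all hubs to each other, and set $n=qv^3$.

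**1. The rate.** Let $\varepsilon=v^{-1}\ln^{1/3}u$, and give each leaf the weight $1/(m\varepsilon)\le1/u$. This is an $\varepsilon$-packing with $h\ge(q/\varepsilon)\ln u=n\varepsilon^2$. Hence $\Phi_n\ge n\varepsilon$.

**2. A better policy.** For the first $T=qv^2=n/v$ slots, run one copy of MOSS on each group, always pulling the hub adjacent to their $m$ choices. From each group, keep the leaf chosen in a uniformly random one of these slots. In expectation, its mean is within $49\sqrt{q/T}=49/v$ of the best mean in its group.

Then apply Theorem 1 to the subgraph induced by the hubs and the $m$ kept leaves. This subgraph is partitioned into one clique and $m$ single vertices. By Lemma 1, the total regret is at most
$$T+49n/v+O(\sqrt{nm\ln q}).$$
This is $O(n/v)$, because $nm\ln q\le q^2v^4=(n/v)^2$. ∎

## VI. Related Works

Mannor and Shamir [3] introduced side observations on a graph and proved an $\Omega(\sqrt{\alpha n})$ lower bound for $n$ at least of order $\alpha^3$. The upper bound $O(\sqrt{\alpha n\ln K})$ of [3], [4] was sharpened by Eldowa et al. [5]. Chen, He and Zhang [6] obtained the clique-cover bound and showed that it is tight for disjoint cliques at large horizons. Rates of order $n^{2/3}$ governed by domination appear in [8] for weakly observable graphs, and [9] studies them through fractional domination and its dual packing problem.

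The closest work is that of Kocák and Carpentier [7]. The use of one price for near-optimal arms and another for the rest is theirs. Replacing $h(y)$ by $y(V)$ in (1) gives essentially the dual of their linear program, and part 2 of our proof of Theorem 2 adapts their lower-bound argument. Their bounds match up to logarithmic factors. The upper bounds of [3]–[9] allow adversarial rewards, and our improvement concerns the stochastic model of [1].

For stochastic rewards, Caron et al. [10] gave gap-dependent bounds through clique covers. Policies guided by linear programs were developed in [11], [12] and [13]. The last two also give finite-time lower bounds.

Several of our tools come from elsewhere. Confidence levels that shrink toward the horizon follow [2] and [14]. The objective in (2) is modeled on the random construction of dominating sets [15]. The saving in Theorem 3 is of the kind achieved by median elimination [16]. The differential inequality in the Appendix is the standard argument for bounded size-biased couplings [17].

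## VII. Conclusion

We determined the minimax regret of stochastic bandits with side observation, up to universal constants, on every graph whenever it is at most $n/\ln K$. On graphs of bounded degeneracy or bounded degree ratio, we determined it at every horizon. A single efficient anytime policy attains these rates.

The policy needs to know $G$, and we have not optimized the constants. For general graphs with minimax regret above $n/\ln K$, a factor $O(\sqrt{\ln\ln K})$ remains. Theorem 3 shows that closing this gap requires a quantity other than $\Phi_n$.

## VIII. Appendix

### A. Proof of Lemma 3

Write $h_0$ for the original value of $h(y)$. We remove arms by setting their weights to zero, which preserves the packing constraints. The remaining vector is still called $y$.

**1. Separating the layers.** Keep only the layers in the residue class modulo $4$ that contributes most to $h_0$. The remaining value is $h_1\ge h_0/4$. Let $B_r$ be the set of remaining arms in layer $r$. For $j\in B_r$, let $F_j$ be the set of its remaining neighbors in lower layers.

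Put $k_r=e^{t_{r-3}}$ for $r\ge4$, and $k_r=0$ for $r<4$. An arm in a layer at most $r-4$ has weight greater than $1/k_r$. Since $y(N_j)\le1$, every $j\in B_r$ has $|F_j|\le k_r$.

For $r\ge4$ we have $k_r=t_{r-2}^8$, whereas $t_r=\exp(e^{t_{r-2}/8}/8)$. So, for large $C_0$,
$$k_r2^{k_r+1}\le t_r^{1/4}\quad(r\ge4),\qquad\sum_{r\ge4}t_r^{-1/4}\le t_1^{-2}=b/2.$$
It follows that
$$\sum_{r\ge4}k_r2^{k_r+1}t_r^{-1/2}\le b/2,\tag{15}$$
and that, for every $r\ge0$ and $j\in B_r$,
$$2^{k_r+1}y_j\le L_je^{1-L_j}\le e^{-L_j/2}\le b/2.\tag{16}$$

**2. Removing arms with too much weight above them.** Simultaneously remove every arm $i$ such that $y(N_i\cap B_r)>t_r^{-1/2}$ for some layer $r$ higher than its own. For fixed $r$, summing over the arms $i$ in lower layers gives
$$\sum_iy(N_i\cap B_r)=\sum_{j\in B_r}y_j|F_j|\le k_rh_1/t_r.$$
By (15), at most $h_1\sum_rk_rt_r^{-1/2}\le h_1/2$ arms are removed. Each contributes at most $1$ to $h_1$, so now $h(y)\ge h_0/8$. Delete the removed arms from all sets $B_r$ and $F_j$.

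**3. Random selection.** Toss an independent fair coin for each remaining arm. *Select* $j$ if its own coin shows heads and all coins in $F_j$ show tails. Two adjacent selected arms must then be in the same layer. Put
$$Y_j=2^{|F_j|+1}y_j\,\mathbf 1\{j\text{ is selected}\}.$$
Then $\mathbf EY_j=y_j$, and $Y_j\le b/2$ by (16).

Let $R_j$ be the set of arms $l$ for which $F_l\cup\{l\}$ meets $F_j\cup\{j\}$. The family $(Y_l)_{l\notin R_j}$ is independent of $Y_j$. We claim that
$$Y(R_j)\le b\quad\text{whenever }j\text{ is selected}.\tag{17}$$

If $j$ and another arm $l\in R_j$ are both selected, then $l\notin F_j$ and $j\notin F_l$. Hence some $i$ lies in $F_j\cap F_l$. Fix $i\in F_j$, and let $r$ range over the layers at least four above that of $i$, so that $y_ik_r\ge1$. By part 2 and (15),
$$\sum_{l:\,i\in F_l}Y_l\le\sum_r2^{k_r+1}t_r^{-1/2}\le y_i\sum_rk_r2^{k_r+1}t_r^{-1/2}\le y_ib/2.$$
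Summing over $i\in F_j$, using $y(F_j)\le1$, and adding $Y_j$ proves (17).

**4. Concentration.** For $A\subseteq V$ and $\theta\ge0$, let $\psi(\theta)=\mathbf Ee^{\theta Y(A)}$. By (17) and independence,
$$\psi'(\theta)=\sum_{j\in A}\mathbf E\big[Y_je^{\theta Y(A)}\big]\le\sum_{j\in A}y_je^{\theta b}\,\mathbf Ee^{\theta Y(A\setminus R_j)}\le y(A)e^{\theta b}\psi(\theta).$$
Integrating gives $\psi(1/b)\le e^{2y(A)/b}$. Suppose that $p\ge1$ and $y(A)\le p$. For every remaining arm $j$, (17) and Markov's inequality give
$$\mathbf P\big(Y(A)>4p\mid j\text{ is selected}\big)\le\mathbf P\big(Y(A\setminus R_j)>3p\big)\le e^{-p/b}.\tag{18}$$

**5. The final packing.** Call a selected arm $j$ *good* if $Y(N_j)\le4$, and $Y(N'_l)\le4/\varepsilon$ for every $l\in V$ with $j\in N'_l$. By (18) and (7), a selected arm is good with conditional probability at least $0.98$. Set $z_j=Y_j/5$ for good arms and $z_j=0$ otherwise.

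Every good arm has $z(N_j)\le1$. For any $l\in V$, the set $N'_l$ either contains no good arm or satisfies $Y(N'_l)\le4/\varepsilon$. In both cases
$$z(N_l)\le\frac{4}{5\varepsilon}+\frac{\kappa b}{5}\le\frac1\varepsilon.$$
Thus $z$ is an $\varepsilon$-packing. Property (a) was shown in part 3. Property (b) follows from (16) and from $z_j\ge2y_j/5\ge e^{-L_j}$ on good arms. Finally,
$$\mathbf E\sum_jz_jL_j\ge\frac{0.98}{5}\cdot\frac{h_0}{8}\ge\frac{h_0}{50},$$
so some outcome of the coins also satisfies (c). ∎
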